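# Sample Complexity of Complex-Valued and Phaseless CSI Fingerprinting for Indoor Positioning under Isotropic Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article studies how many labeled channel state information (CSI) fingerprints are needed to locate a user, and how this number changes when complex-valued CSI is reduced to real-valued features. We consider a static planar room with isotropic Rayleigh scattering and a diameter of $k/2\pi$ wavelengths, as $k\to\infty$. Fingerprints are taken at uniformly random positions. Each contains $M$ independent channels in a narrow band at a fixed signal-to-noise ratio, where $(\ln k)^6\le M\le k^{O(1)}$. The allowed error is a number of wavelengths that grows arbitrarily slowly. For $M=o(k)$, we show that positioning from complex-valued CSI has a sharp, position-dependent threshold of order $k\ln k/M$ fingerprints, and we find its constant. One complex-valued layer, trained in one federated round, attains it. Keeping only the real or the imaginary part exactly doubles the threshold, while an unknown carrier phase in every packet leaves it unchanged. When only the relative phases within groups of $b$ channels are known, we show that $\max\{1,(k/b)\min(1,k/M)\}$ fingerprints are necessary and sufficient, up to powers of $\ln k$. Amplitude fingerprinting is the case $b=1$. In particular, for $M=\lfloor k\rfloor$, about $(\ln k)^2$ complex-valued fingerprints suffice, whereas with $k/(\ln k)^8$ amplitude fingerprints no algorithm is asymptotically better than a blind guess.

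## I. Introduction

Fingerprinting locates a device by comparing its CSI with CSI recorded at known positions. It needs no line-of-sight path, but it needs a labeled survey, which is expensive to collect. CSI is complex-valued, and many systems discard part of it before learning. A designer therefore needs to know how large the survey must be, and how much larger each simplification of the CSI makes it.

Several works have examined these questions experimentally. In [1], Yu, Liu, and Chen proposed a complex-valued neural network trained by federated learning (FL), arguing that conversion to real values may lose positioning information. They compared real-part, imaginary-part, amplitude, and two-part inputs, and they allowed users to upload only the real or the imaginary part of a model. The authors in [2] learned positions from amplitudes, while [3] studied how to exploit measured phases. In [4], the effect of a sparser survey was measured. However, an experiment with a particular network cannot show whether information is absent from the data or merely unused.

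There is also a body of related theory. The authors in [5] derived Fisher information bounds for localization from wideband waveforms. In [6], fingerprinting was treated as hypothesis testing, and the question of the minimum number of training positions was raised. The accuracy obtained there is the size of a training cell. A planar multipath field has $O(k)$ degrees of freedom [7], and its reconstruction from point samples was studied in [8]. The spatial correlation of a diffuse field has been used to estimate distances in [9], [10], and our estimators use the same physical effect. Weak recovery thresholds for phase retrieval with Gaussian measurement vectors were found in [11]. Recently, [12] quantified the sample cost of phase symmetries when learning quadratic functions of radio measurements. To our knowledge, no earlier work determines the survey size that positioning requires, or proves how it depends on the available phases.

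The main contribution of this work is to answer both questions in Clarke's scattering model [13], under the assumptions of Section IV. Our key contributions include:

- We find the exact threshold for positioning from complex-valued CSI when $M=o(k)$. It is far below the number of degrees of freedom of one channel. A user can thus be located on the scale of a wavelength even though the survey explains a vanishing fraction of the variance of its channel.
- In the same regime, we prove that keeping one Cartesian part costs exactly a factor of two, and that one unknown phase per packet costs nothing to first order.
- We determine the survey size, up to logarithmic factors, for every size of the groups of mutually coherent channels. For amplitudes, the required survey can be nearly linear in $k$ when a polylogarithmic complex-valued survey suffices. The lower bounds hold for all algorithms, and hence for networks of any architecture.

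Section II gives the model and Section III the estimators. Section IV states the results, Section V compares the CSI formats, and Section VI concludes. Proofs are in the Appendix.

## II. System Model and Problem Formulation

The room is a fixed open set $\Omega\subset\mathbb R^2$ of diameter one. In this unit of length, the carrier wavenumber is $k$. A server with $C$ antennas and $L$ subcarriers provides $M=CL$ channels. Table I lists the main notation.

**Table I: List of Notations**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $k$, $\ell$ | Wavenumber, $\ell=\ln k$ | $N$ | Number of fingerprints |
| $M$ | Number of channels | $n$ | Number of retained Cartesian parts |
| $b$ | Size of a coherent group | $x_0$ | Position of the target user |
| $\rho$ | $\mathrm{SNR}/(1+\mathrm{SNR})$ | $x_1,\dots,x_N$ | Survey positions |

### A. CSI Data Collection

The channels $h_1,\dots,h_M$ are independent, centered, circular complex Gaussian fields with
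$$\mathbb E\,h_m(x)\overline{h_m(x')}=J_0(k_m|x-x'|),$$
where $k_m$ is the wavenumber of channel $m$ and $J_0$ is the Bessel function. This describes plane waves arriving uniformly from all directions. The positions $x_0,\dots,x_N$ are independent and uniform on $\Omega$, and are independent of the channels. The measured CSI is
$$Y_{im}=\sqrt\rho\,h_m(x_i)+\sqrt{1-\rho}\,\nu_{im},\qquad 0\le i\le N,$$
with independent noise $\nu_{im}\sim\mathcal{CN}(0,1)$. We consider two formats.

**Cartesian format.** Fingerprint $i\ge1$ retains its real part if $n_i^R=1$ and its imaginary part if $n_i^I=1$. These indicators are deterministic, and $n_i=n_i^R+n_i^I\in\{1,2\}$. We put $n=\sum_i n_i$. The target retains both parts. Full complex-valued CSI has $n=2N$. Real-part CSI has $n=N$, and the imaginary part of the target is then independent of all other data and of $x_0$.

**Grouped-phase format.** The channels are partitioned into $M/b$ groups of size $b$. For $m$ in group $g$, we observe
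$$\tilde Y_{im}=e^{\mathrm i\theta_{ig}}Y_{im},\qquad 0\le i\le N,$$
where the offsets $\theta_{ig}$ are unknown, independent, and uniform. The case $b=M$ models one unknown phase per packet, and $b=C$ models one per subcarrier. The case $b=1$ is equivalent to observing amplitudes.

### B. Problem Formulation

An estimator $\hat x$ knows $\Omega$, $\rho$, and the $k_m$. Its data are the survey positions and the retained CSI of the survey and the target. We study
$$P^*=\sup_{\hat x}\ \mathbb P\big(|\hat x-x_0|\le\omega/k\big),\tag{1}$$
where $\omega/2\pi$ is the allowed error in wavelengths. Since fingerprints can be discarded, adding them cannot decrease $P^*$.

The shape of the room enters through
$$V(x)=\frac1{|\Omega|}\int_\Omega\frac{dx'}{|x-x'|},\qquad V_\eta(x)=\frac1{|\Omega|}\int_\Omega\frac{dx'}{\max(|x-x'|,\eta)},$$
where $0<\eta<1$. Note that $1\le V_\eta\uparrow V$ as $\eta\downarrow0$, and that $V$ is bounded.

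## III. Proposed Positioning Algorithms

Fix a grid $\mathcal G\subset\Omega$ of $O(k^2\ell^2)$ points that comes within $1/(k\ell)$ of every point of $\Omega$. Each estimator returns a point $z\in\mathcal G$ that maximizes a score.

### A. A Complex-Valued Layer and Its Federated Training

For a fixed $\eta$, define
$$w_{im}(z)=\frac{\cos(k_m|x_i-z|-\pi/4)}{\sqrt{\max(|x_i-z|,\eta)}},\qquad \sigma(z)^2=\frac{MnV_\eta(z)}2 .$$

**Estimator 1** has one output neuron per grid point. Its weights and scores are
$$W_m(z)=\sum_{i=1}^N w_{im}(z)\big(n_i^R\,\mathfrak RY_{im}+\mathrm i\,n_i^I\,\mathfrak IY_{im}\big),\qquad T_1(z)=\frac2{\sigma(z)}\,\mathfrak R\sum_mW_m(z)\overline{Y_{0m}}.\tag{2}$$

Training takes one FL round. Each user sums $w_{im}(z)Y_{im}$ over its own fingerprints, and the server adds the uploads. Because $w_{im}(z)$ is real, a user that uploads only the real part of its model, as in [1], contributes exactly the terms with $n_i^R=1$ and $n_i^I=0$.

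### B. Estimators for Unknown Phases

**Estimator 2** first synchronizes the survey, in the manner of angular synchronization [14]. In each group $g$, reserve a subset $g'$ of $b'=\lceil\sqrt{bk/N}\rceil$ channels. Choose unit complex numbers $\hat s_{1g},\dots,\hat s_{Ng}$ that maximize
$$\sum_{m\in g'}\ \sum_{1\le i\ne j\le N}J_0(k_m|x_i-x_j|)\,\overline{s_i\tilde Y_{im}}\;s_j\tilde Y_{jm}.\tag{3}$$
With $n=2N$, the score is
$$T_2(z)=\frac2{\sigma(z)}\sum_g\Big|\sum_{m\in g\setminus g'}\sum_{i=1}^Nw_{im}(z)\,\hat s_{ig}\tilde Y_{im}\overline{\tilde Y_{0m}}\Big|.$$

**Estimator 3** correlates products in which the offsets cancel, as in intensity interferometry [15]:
$$T_3(z)=\sum_g\sum_{m,m'\in g}\sum_{i=1}^N\sin\big((k_m+k_{m'})|x_i-z|\big)\big(\tilde Y_{im}\overline{\tilde Y_{im'}}-\mathbf 1_{m=m'}\big)\big(\overline{\tilde Y_{0m}}\tilde Y_{0m'}-\mathbf 1_{m=m'}\big).$$

**Estimator 4** uses amplitudes only. Let $u_m(z)=|h_m(z)|^2-1$, and let $\hat u_m(z)$ be its conditional mean given the survey positions and $|Y_{1m}|,\dots,|Y_{Nm}|$. The score is
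$$T_4(z)=\frac1M\sum_m\big(|Y_{0m}|^2-1\big)\hat u_m(z).$$

## IV. Sample Complexity Analysis

### A. Thresholds for the Two Formats

All limits are taken as $k\to\infty$, under the following assumptions.

**Assumption 1.** The set $\Omega$ and the number $\rho\in(0,1)$ are fixed, and $\max_m|k_m/k-1|\to0$.

**Assumption 2.** We have $\ell^6\le M\le k^{c_0}$ for a fixed constant $c_0$.

**Assumption 3.** The tolerance in (1) satisfies $\omega\to\infty$ and $\omega=k^{o(1)}$.

Define the normalized survey size
$$\Lambda=\frac{\rho^2Mn}{4\pi k\ln k}.$$

**Theorem 1.** *In the Cartesian format, suppose that $M=o(k)$ and $\Lambda\to\tau\in(0,\infty)$. Then*
$$\mathbb P\big(\tau V(x_0)>1\big)\le\liminf P^*\le\limsup P^*\le\mathbb P\big(\tau V(x_0)\ge1\big).\tag{4}$$
*Estimator 1 attains the lower bound as $\eta\downarrow0$. The same statements hold in the grouped-phase format, with $n=2N$ and Estimator 2, if $M/b=o(\ln k)$.*

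*Proof.* See Appendix C. ∎

Thus the positions that can be located are those where $V$ exceeds $1/\tau$. The real and imaginary parts matter only through their total count $n$. The next theorem covers every group size.

**Theorem 2.** *In the grouped-phase format, let*
$$N_0=\frac kb\,\min\Big(1,\frac kM\Big).$$

*(a) If $N\le N_0/\ell^8$, the joint law of $x_0$ and the data is within total variation distance $o(1)$ of a law under which $x_0$ is uniform and independent of the data. Hence $P^*\to0$, and every estimator has mean squared error at least $\mathbb E|x_0-\mathbb Ex_0|^2-o(1)$.*

*(b) If $N\ge\ell^{11}\max(N_0,1)$, then $P^*\to1$.*

*Proof.* See Appendix D. ∎

The two terms in $N_0$ correspond to two strategies. With about $k/b$ fingerprints, the survey reveals its own missing phases. With about $k^2/(bM)$ fingerprints, the phases can be ignored. Part (a) shows that no other strategy improves on the better of these by more than logarithmic factors.

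Theorem 2 concerns uniformly scattered fingerprints. A weaker obstruction holds for every placement.

**Proposition 1.** *Let the survey positions be arbitrary points fixed in advance. The conclusion of Theorem 2(a) holds if $N=o(k/\sqrt{bM})$.*

*Proof.* See Appendix D. ∎

The positive results follow from the next lemma. We call a survey *sparse* if $N/\ell\to\infty$ and $N\ell^4/k\to0$.

**Lemma 1.** *The probability of the event in (1) tends to one in each of the following cases.*

1. *Estimator 1, conditionally on $x_0=x$, if the survey is sparse, $\Lambda\to\tau\in(0,\infty]$, and $\tau V_\eta(x)>1$.*
2. *Estimator 2, under the same conditions with $n=2N$, if also $bN/k\to\infty$.*
3. *Estimator 3, if the survey is sparse, $b\le k$, and $bMN/(k^2\ell^4)\to\infty$.*
4. *Estimator 4, if $N/k\to\infty$.*

*Proof.* See Appendix B. ∎

### B. Implementation and Complexity

Estimator 1 takes $O(NMk^2\ell^2)$ operations to train, stores $O(Mk^2\ell^2)$ weights, and uses each weight once per query. Estimator 3 is also a sum over fingerprints, so it too can be trained in one FL round in polynomial time. Estimators 2 and 4 are centralized, and we make no claim about their running time. We also make no claim about privacy or optimal upload size. The converse in Theorem 1 concerns which parts of the CSI are retained, not how a model may be encoded for transmission.

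## V. Comparison of CSI Formats

Table II summarizes the theorems. The first three rows assume $M=o(k)$ and give the threshold at position $x$.

**Table II: Number of Fingerprints Needed**

| Retained CSI | Survey size | Precision |
|---|---|---|
| Complex, both Cartesian parts, or polar form | $\dfrac{2\pi k\ln k}{\rho^2MV(x)}$ | Exact constant |
| Complex, one unknown phase per packet | $\dfrac{2\pi k\ln k}{\rho^2MV(x)}$ | Exact constant |
| Real part only, or imaginary part only | $\dfrac{4\pi k\ln k}{\rho^2MV(x)}$ | Exact constant |
| One unknown phase per subcarrier | $\max\{1,\frac kC\min(1,\frac kM)\}$ | Up to logarithms |
| Amplitude only | $\max\{1,k\min(1,\frac kM)\}$ | Up to logarithms |

The real part and the amplitude each keep one real number per channel, yet their costs are very different. As $M$ grows from $\ell^6$ to nearly $k$, the real-part survey shrinks in proportion to $1/M$. Over the same range, the amplitude survey stays of order $k$ up to logarithms.

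For $M=\lfloor k\rfloor$, Lemma 1 shows that $\lceil\ell^2\rceil$ complex-valued fingerprints suffice, even with an unknown phase per packet. By Theorem 2, $k/\ell^8$ uniformly placed amplitude fingerprints are asymptotically useless. By Proposition 1, so are $o(\sqrt k)$ amplitude fingerprints in any fixed placement.

These conclusions concern small-scale fading in a static planar room with exact position labels. The model has no path loss or shadowing, both of which give amplitudes coarse position information in practice. The number $M$ counts independent channels, so strongly correlated subcarriers are not covered. The results are asymptotic, and the powers of $\ell$ are not optimized.

## VI. Conclusion

We have determined the survey size for CSI fingerprinting under planar isotropic scattering with uniformly placed fingerprints. The answer is exact to first order for Cartesian data with $M=o(k)$, and tight up to logarithms for grouped phases. In this model it settles the concern raised in [1] about real-valued conversions. Splitting the CSI or writing it in polar form loses nothing, and keeping one part doubles the survey. Keeping amplitudes can turn a polylogarithmic survey into one that is nearly linear in the room size.

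## Appendix

### A. Preliminary Lemmas

We write "whp" for "with probability $1-o(1)$". Constants in $\lesssim$ may depend on $\Omega,\rho,c_0,\eta$. Sums over $i,j$ run from $1$ to $N$. Put
$$r_i=|x_i-x_0|,\quad r_i'=|x_i-z|,\quad \kappa_{im}=\rho J_0(k_mr_i),\quad K_m=\big(J_0(k_m|x_i-x_j|)\big)_{i,j}.$$
Given the positions, the survey vector of channel $m$ has covariance $I+\rho(K_m-I)$. Its covariance with $Y_{0m}$ is $\kappa_m=(\kappa_{im})_i$.

We use the standard facts [16]
$$J_0(t)^2\le\min\Big(1,\frac2{\pi t}\Big),\qquad J_0(t)=\sqrt{\frac2{\pi t}}\big(\cos(t-\pi/4)+o(1)\big)\quad(t\to\infty).\tag{5}$$
Whenever $x_0$ or the survey is uniform, Markov's inequality gives
$$\max_m\|\kappa_m\|^2\le\frac1k\sum_i\frac1{r_i}=O_P(N/k).\tag{6}$$

If $F=\zeta^TB\zeta$, with $\zeta$ a standard real Gaussian vector and $B$ symmetric, then
$$\mathbb P\big(|F-\mathbb EF|>\sqrt{2t\operatorname{Var}F}+2\|B\|t\big)\le2e^{-t}.\tag{7}$$
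This is the Chernoff bound obtained from $\ln\mathbb Ee^{\lambda(\zeta_1^2-1)}\le\lambda^2/(1-2|\lambda|)$ for $|\lambda|<1/2$.

The next lemma uses decoupling, as in the analysis of random subdictionaries [17].

**Lemma 2.** *If $N\ell^4/k\to0$, then whp $\max_m\|K_m-I\|\lesssim\ell^2\sqrt{N/k}$.*

*Proof.* We first bound the columns. Two survey points are within $1/(N\ell)$ of each other with probability $O(\ell^{-2})$. Given $x_j$, the variables $\min(|x_i-x_j|^{-1},N\ell)$, $i\neq j$, are independent, with mean $O(1)$ and second moment $O(\ell)$. By Chebyshev's inequality, their sum exceeds $N\ell$ with probability $O(1/(N\ell))$. By (5) and a union bound over $j$, whp every column of every $K_m-I$ has squared norm at most $\gamma=N\ell/k$.

Next, with $e_\varphi=(\cos\varphi,\sin\varphi)$, we have
$$\int_\Omega\Big|\int_0^{2\pi}f(\varphi)e^{\mathrm ik_mx\cdot e_\varphi}d\varphi\Big|^2dx\lesssim\frac1k\int_0^{2\pi}|f|^2d\varphi .$$
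To see this, split the circle into four quarter arcs. On the arc centered at $\varphi_0$, substitute $\sin(\varphi-\varphi_0)$ for $\varphi$ and apply Plancherel's identity on lines orthogonal to $e_{\varphi_0}$.

For an index set $S$, take $f=\sum_{i\in S}a_ie^{-\mathrm ik_mx_i\cdot e_\varphi}$. For a uniform point $X\in\Omega$, this gives
$$\mathbb E_X\Big|\sum_{i\in S}a_iJ_0(k_m|X-x_i|)\Big|^2\lesssim\frac1k\,a^*(K_m)_{SS}\,a.\tag{8}$$

The matrix Chernoff inequality [18] concerns independent positive semidefinite $d\times d$ matrices $A_j$ with $\|A_j\|\le\gamma$ and $\|\sum\mathbb EA_j\|\le\mu$. It states that
$$\mathbb P\Big(\Big\|\sum A_j\Big\|\ge t\Big)\le d\,e^{((e-1)\mu-t)/\gamma}.$$
Let $S,S'$ be disjoint, and condition on the points indexed by $S$. The columns $v_j$ of $(K_m)_{SS'}$ are then independent. Apply the inequality to $A_j=v_jv_j^T\mathbf 1_{\|v_j\|^2\le\gamma}$ and use (8). On the event that the column bound holds, and outside an event of probability $k^{-c_0-2}$,
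$$\|(K_m)_{SS'}\|^2\lesssim N\|K_m\|/k+\gamma\ell .$$

Split the index set recursively into halves. This produces fewer than $N$ pairs $(S,S')$, so whp the bound holds for all pairs and all $m$. The matrix $K_m-I$ is a sum of $O(\ell)$ block diagonal matrices, one for each depth of the splitting. Hence $\delta=\|K_m-I\|$ satisfies $\delta\lesssim\ell^2\sqrt{N/k}\,\sqrt{1+\delta}$, which implies the claim. ∎

Let $z_0$ be a grid point nearest to $x_0$. Call $z\in\mathcal G$ *far* if $|z-x_0|>\omega/k$.

**Lemma 3.** *Fix $x_0=x$ and let the survey be sparse. Whp, uniformly in $m,m'$ and $z\in\mathcal G$,*
$$\sum_in_i\kappa_{im}^2=\frac{\rho^2n}{\pi k}\big(V(x)+o(1)\big),\qquad\sum_in_iw_{im}(z)^2=\frac n2\big(V_\eta(z)+o(1)\big),\tag{9}$$
$$\sum_in_iw_{im}(z)\kappa_{im}\ \begin{cases}\ge\frac{\rho n}{\sqrt{2\pi k}}\big(V_\eta(x)-o(1)\big),&z=z_0,\\=o(n/\sqrt k),&z\text{ far},\end{cases}\tag{10}$$
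$$\sum_i\sin\big((k_m+k_{m'})r_i'\big)\kappa_{im}\kappa_{im'}=\begin{cases}\frac{\rho^2N}{2\pi k}\big(V(x)+o(1)\big),&z=z_0,\\o(N/k),&z\text{ far}.\end{cases}\tag{11}$$

*Proof.* Let $f$ be a fixed continuous function on $(0,1]\times[0,1]$ with $|f(r,r')|\lesssim1/r$. Consider
$$\frac1n\sum_in_if(r_i,r_i')e^{\mathrm i(\alpha r_i+\beta r_i')}\tag{12}$$
over a deterministic family of $k^{O(1)}$ triples $(z,\alpha,\beta)$.

*Concentration.* The terms with $r_i<t$ contribute at most a constant times $N^{-1}\sum_ir_i^{-1}\mathbf 1_{r_i<t}$. This bound does not depend on the triple and has mean $O(t)$. The other summands are $O(1/t)$, so Hoeffding's inequality and a union bound apply, since $N/\ell\to\infty$. Letting $t\downarrow0$ shows that (12) is uniformly within $o_P(1)$ of its mean.

*Oscillation.* We claim that the mean tends to zero uniformly when $\beta\ge k/2$ and one of the following holds:

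- $|\alpha|\le\beta/2$;
- $\alpha=\beta$;
- $\alpha=-\beta$ and $z$ is far.

It suffices to consider subsequences along which $z\to z_*$ and both $\alpha/\beta$ and the direction $e$ of $z-x$ converge. For the integration variable $X$, write $r=|X-x|$ and $r'=|X-z|$.

In the first two cases, write the phase as $\beta\psi_k$, with $\psi_k=(\alpha/\beta)r+r'$. In the third, write it as $\beta|z-x|\psi_k$, with $\psi_k=(r'-r)/|z-x|$. In each case the prefactor tends to infinity, and $\psi_k$ converges in $C^2$ on compact sets avoiding $x$ and $z_*$. In the third case with $z_*=x$, the limit is $-e\cdot(X-x)/r$. In every case, the gradient of the limit is nonzero off one line through $x$ and $z_*$.

By dominated convergence, $f(r,r')$ converges in $L^1(\Omega)$. Its limit can be approximated in $L^1$ by smooth functions compactly supported in $\Omega$ off that line. For such a function, one integration by parts shows that the oscillatory integral tends to zero. This proves the claim.

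*Conclusion.* Whp all $r_i\ge k^{-2/3}$. Then (5) gives, uniformly,
$$\kappa_{im}=\rho\sqrt{\frac2{\pi kr_i}}\big(\cos(k_mr_i-\pi/4)+o(1)\big).$$
The error terms are negligible by (6). Since $k|z_0-x|\to0$, we may replace $z_0$ by $x$. Now expand the trigonometric products, using
$$2\cos(a-\pi/4)\cos(a'-\pi/4)=\cos(a-a')+\sin(a+a').$$
Every resulting term has the form (12) or its conjugate. It is either covered by the claim or has constant phase. The terms with constant phase give (9)–(11), where for (10) we use $r\max(r,\eta)\le\max(r,\eta)^2$. For (11), take all $n_i=1$. ∎

### B. Proof of Lemma 1

It suffices to show that whp the score at $z_0$ exceeds every far score. In parts 1–3, we fix $x_0=x$ and condition on survey positions satisfying Lemmas 2 and 3. The joint covariance of each channel is then $I+o(1)$ in operator norm.

**Part 1.** The real and imaginary parts of a channel are independent, because its covariance is real. For centered jointly Gaussian real variables, $\operatorname{Var}(UU')=\operatorname{Var}U\operatorname{Var}U'+\operatorname{Cov}(U,U')^2$. Hence $2\mathfrak R(W_m(z)\overline{Y_{0m}})$ has mean $\sum_in_iw_{im}\kappa_{im}$ and variance $(1+o(1))\sum_in_iw_{im}^2$. By (9) and (10), $\operatorname{Var}T_1(z)=1+o(1)$ and
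$$\mathbb ET_1(z_0)\ge(2-o(1))\sqrt{\Lambda V_\eta(x)\ell},\qquad\mathbb ET_1(z)=o(\sqrt{\Lambda\ell})\quad(z\text{ far}).\tag{13}$$

After whitening each channel, $T_1(z)$ is a block diagonal quadratic form. Each block has variance $O(1/M)$, so $\|B\|\lesssim M^{-1/2}$ in (7). Take $t=2\ell+3\ln\ell$ and a union bound over $\mathcal G$. Whp all far scores are at most $(2+o(1))\sqrt\ell+o(\sqrt{\Lambda\ell})$. Also $T_1(z_0)=\mathbb ET_1(z_0)+O_P(1)$. Since $\tau V_\eta(x)>1$, part 1 follows.

**Part 2.** The hypotheses give $b'/b\to0$ and $b'N/k\to\infty$.

*Synchronization.* Fix a group, and write $J_{m,ij}=J_0(k_m|x_i-x_j|)$. By (3), the residual phases $s_i=\hat s_{ig}e^{\mathrm i\theta_{ig}}$ maximize $s^*As$, where
$$A_{ij}=\sum_{m\in g'}J_{m,ij}\overline{Y_{im}}Y_{jm}\quad(i\ne j),\qquad A_{ii}=0.$$
For $i\ne j$ we have $\mathbb EA_{ij}=\rho\sum_{m\in g'}J_{m,ij}^2$. Comparing $s$ with the all-ones vector gives
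$$\frac\rho2\sum_{m\in g'}\sum_{i\ne j}J_{m,ij}^2|s_i-s_j|^2\le2\Delta,\qquad\Delta=\sup_{|a_i|,|a_i'|\le1}|a^*(A-\mathbb EA)a'|.\tag{14}$$

The unit disc lies in $\sqrt2\operatorname{conv}\{\pm1,\pm\mathrm i\}$. Thus $\Delta$ is at most twice the maximum over the $16^N$ pairs with entries in $\{\pm1,\pm\mathrm i\}$. For each pair, the real and imaginary parts of $a^*Aa'$ are Gaussian quadratic forms with operator norm $O(1)$. Their variances are at most a constant times
$$\sum_{m\in g'}\|K_m-I\|_F^2\le\frac{b'}k\sum_{i\ne j}\frac1{|x_i-x_j|}=O_P(b'N^2/k).$$
By (7) with $t=4N$, simultaneously for all groups,
$$\Delta=O_P\big(N\sqrt{b'N/k}+N\big)=o_P(b'N^2/k).$$

Given $x_i$, the distance $|x_i-x_j|$ has a bounded density on $[0,1]$. By (5), there is $c>0$ such that $J_{m,ij}^2\ge c/k$ with probability at least $7/8$. By Hoeffding's inequality, whp, for every $m$ and $i$, at least $3N/4$ indices $j\ne i$ have this property. Any two indices therefore have at least $N/2$ such neighbors in common. Averaging the triangle inequality over the common neighbors gives, for every $m$,
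$$\sum_{i,j}|s_i-s_j|^2\le\frac{8k}c\sum_{i\ne j}J_{m,ij}^2|s_i-s_j|^2.$$
Average over $m\in g'$ and use (14). The left side is then $o(N^2)$ whp. Taking for $\phi_g$ the best of the $s_j$, we obtain, uniformly in $g$,
$$\sum_i|s_i-\phi_g|^2=o(N).\tag{15}$$

*Positioning.* Condition also on all offsets and all reserved channels. The remaining $(1-o(1))M$ channels keep their original law. For unit complex numbers $\psi=(\psi_g)$, let $T(z,\psi)$ be $T_2(z)$ with each modulus $|\cdot|$ replaced by $\mathfrak R(\psi_g\,\cdot)$.

For jointly circular Gaussian $U,U'$,
$$\operatorname{Var}\big(2\mathfrak R(U\overline{U'})\big)=2\,\mathbb E|U|^2\,\mathbb E|U'|^2+2\mathfrak R\big[(\mathbb EU\overline{U'})^2\big].$$
As in part 1, $T(z,\psi)$ therefore has variance $1+o(1)$ and $\|B\|\lesssim M^{-1/2}$. By (9), (15), and the Cauchy–Schwarz inequality,
$$\sum_iw_{im}(z)\kappa_{im}(s_i-\phi_g)=o(N/\sqrt k).$$
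Consequently, the far bound in (13) holds for all $\psi$. The bound at $z_0$ holds for $\psi_g=e^{\mathrm i\theta_{0g}}\overline{\phi_g}$, and $T_2(z_0)\ge T(z_0,\psi)$.

Fix an integer $Q\ge3$ with $\cos^2(\pi/Q)\,\tau V_\eta(x)>1$. When the $\psi_g$ range over the $Q$th roots of unity, $\max_\psi T(z,\psi)\ge\cos(\pi/Q)\,T_2(z)$. Apply (7) with
$$t=2\ell+3\ln\ell+(M/b)\ln Q.$$
Since $\Lambda\ell\asymp MN/k$ and $bN/k\to\infty$, we have $t=2\ell+o(\Lambda\ell)$. Since $N/k\to0$, we have $t/\sqrt M=o(\sqrt{\Lambda\ell})$. A union bound shows that whp all far scores are at most $2\sqrt\ell/\cos(\pi/Q)+o(\sqrt{\Lambda\ell})$. This proves part 2.

**Part 3.** The offsets cancel in $T_3$. Wick's formula gives, both for $m=m'$ and for $m\ne m'$,
$$\begin{aligned}(Y_{im}\overline{Y_{im'}}-\mathbf 1_{m=m'})(\overline{Y_{0m}}Y_{0m'}-\mathbf 1_{m=m'})={}&{:}Y_{im}\overline{Y_{im'}}\,\overline{Y_{0m}}Y_{0m'}{:}+\kappa_{im'}\,{:}Y_{im}\overline{Y_{0m}}{:}\\&+\kappa_{im}\,{:}\overline{Y_{im'}}Y_{0m'}{:}+\kappa_{im}\kappa_{im'},\end{aligned}$$
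where colons denote Wick products. There are $bM$ pairs $(m,m')$. By (11), $\mathbb ET_3(z_0)\gtrsim bMN/k$, while the far means are $o(bMN/k)$.

We use two facts from [19]. First, if the covariance has bounded operator norm, a linear combination of Wick monomials of a fixed degree has $L^2$ norm at most a constant times the Euclidean norm of its coefficients. Second, a Gaussian polynomial $F$ of degree at most four satisfies $\|F\|_p\le(p-1)^2\|F\|_2$ for $p\ge2$.

In $T_3(z)$, the squared coefficients of degree four sum to at most $bMN$. Those of degree two sum to at most
$$2\sum_g\sum_{m\in g}\sum_i\Big(\sum_{m'\in g}|\kappa_{im'}|\Big)^2\lesssim\frac{Mb^2N}k\le bMN.$$
Take $p=\lceil3\ell\rceil$ and apply Markov's inequality. Whp all scores are within $O(\ell^2\sqrt{bMN})=o(bMN/k)$ of their means. Integrating over $x$ proves part 3.

**Part 4.** We first show that the survey predicts $u_m(x_0)$. We use the standard relation between mutual information and cumulative prediction risk [20].

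Fix $m$, and let $K^+$ be the Bessel matrix of all $N+1$ points. Given the positions, the mutual information between $h_m$ and the $N+1$ amplitudes is at most
$$\mathbb E\ln\det\Big(I+\frac\rho{1-\rho}K^+\Big).\tag{16}$$
In polar coordinates with origin in $\Omega$, we have [16]
$$J_0(k_m|x-x'|)=\sum_{a\in\mathbb Z}J_a(k_m|x|)J_a(k_m|x'|)e^{\mathrm ia(\varphi-\varphi')},\qquad|J_a(t)|\le\frac{(t/2)^{|a|}}{|a|!}.$$
Splitting the sum at $|a|=3k$ writes $K^+$ as a sum of two positive semidefinite matrices. One has rank $O(k)$ and trace at most $N+1$. The other has trace $o(N)$. Hence (16) is $O(k\ln(2+N/k))+o(N)=o(N)$.

Expand the mutual information by the chain rule, with the target last. The terms are nonincreasing, because the samples are exchangeable, are independent given $h_m$ and the positions, and conditioning reduces entropy. The last term is therefore $o(1)$. It equals $\mathbb E\,\mathrm{KL}(P\|P')$, where $P$ is the law of $|Y_{0m}|$ given $h_m$ and the positions, and $P'$ is its law given the survey amplitudes and the positions.

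The Cauchy–Schwarz inequality and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ give
$$\rho\,|u_m(x_0)-\hat u_m(x_0)|\le\Big(2\big(\mathbb E_P|Y_{0m}|^4+\mathbb E_{P'}|Y_{0m}|^4\big)\,\mathrm{KL}(P\|P')\Big)^{1/2}.$$
Thus $u_m(x_0)-\hat u_m(x_0)\to0$ in $L^1$, uniformly in $m$. Its fourth moment is bounded, so the same holds in $L^2$. Let $\epsilon_m$ be its conditional $L^2$ norm given the positions. Then $M^{-1}\sum_m\epsilon_m=o_P(1)$.

Now condition on the positions. Conditional expectation is self-adjoint and $\mathbb Eu_m(z)^2=1$. Therefore, for every $z$,
$$\mathbb E\big[(|Y_{0m}|^2-1)\hat u_m(z)\big]=\rho\,\mathbb E\big[\hat u_m(x_0)u_m(z)\big]=\rho J_0(k_m|x_0-z|)^2+O(\epsilon_m).$$
So the mean score is $\rho+o_P(1)$ at $z_0$, and is uniformly $o_P(1)$ at far points.

The $M$ summands are independent and have $L^p$ norms $O(p^2)$. Symmetrization and Khintchine's inequality give $\|T_4(z)-\mathbb ET_4(z)\|_p\lesssim p^{5/2}/\sqrt M$. Take $p=\lceil3\ell\rceil$ and use $M\ge\ell^6$. Whp all scores are within $o(1)$ of their means, which proves part 4. ∎

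### C. Proof of Theorem 1

Here $N\asymp k\ell/M$ and $\ell^6\le M=o(k)$, so the survey is sparse. If $M/b=o(\ell)$, then also $bN/k\to\infty$. The lower bound in (4) follows from parts 1 and 2 of Lemma 1, by integrating over $x$ and letting $\eta\downarrow0$.

For the upper bound, it suffices to treat the Cartesian format, since grouped-phase data can be generated from complex-valued data. We use a change of measure of information-spectrum type [21].

Let $\mathbb P_0$ be the law under which the target CSI is replaced by an independent $\mathcal{CN}(0,I)$ vector. Under $\mathbb P_0$, the position $x_0$ is independent of the data. Every estimator then succeeds with probability at most $\pi\omega^2/(k^2|\Omega|)=k^{-2+o(1)}$.

Given the positions, the data split into $2M$ independent real channels. Consider one of them, scaled to unit variance. Let $y$ be the target value and $S$ the set of fingerprints that retain this part. By Lemma 2 and (6), whp the survey explains a fraction
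$$q=(1+o(1))\sum_{i\in S}\kappa_{im}^2=o(1)$$
of the variance of $y$.

Let $\zeta$ be the standardized prediction residual of $y$. The log-likelihood ratio of this channel against $\mathbb P_0$ is
$$-\tfrac12\ln(1-q)+\tfrac12(y^2-\zeta^2).$$
The correlation of $y$ and $\zeta$ is $\sqrt{1-q}$, so this variable has mean $-\frac12\ln(1-q)$ and variance $q$. By (9), the $2M$ values of $q$ sum to $(4\tau V(x_0)+o_P(1))\ell$. Chebyshev's inequality gives
$$\ln\frac{d\mathbb P}{d\mathbb P_0}=\big(2\tau V(x_0)+o_P(1)\big)\ell .$$

For any estimator and any fixed $\varepsilon>0$, it follows that
$$\begin{aligned}\mathbb P(\text{success})&\le\mathbb P\Big(\frac{d\mathbb P}{d\mathbb P_0}>k^{2-\varepsilon}\Big)+k^{2-\varepsilon}\,\mathbb P_0(\text{success})\\&\le\mathbb P\big(\tau V(x_0)\ge1-\varepsilon\big)+o(1).\end{aligned}$$
Letting $\varepsilon\downarrow0$ proves (4). ∎

### D. Proofs of Theorem 2 and Proposition 1

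**Theorem 2(b).** Let $N_1=\lceil\ell^5\max(N_0,1)\rceil$. If $N_1>k/\ell^5$, then $N\gtrsim k\ell$, and part 4 of Lemma 1 applies. Otherwise keep only $N_1$ fingerprints, which form a sparse survey.

If $M\le k$ or $b\ge k$, then $bN_1/k\ge\ell^5$. Since $M\ge b$, we also have $\Lambda\to\infty$, and part 2 applies. In the remaining case, $b<k<M$ and $bMN_1\ge k^2\ell^5$, so part 3 applies. ∎

For the lower bounds, we show that the posterior of the missing phases is a weakly coupled spin system. The following covariance bound is known. We include a short proof by the Gaussian smoothing method of Bauerschmidt and Bodineau [22].

**Lemma 4.** *Let $A$ be Hermitian with $\|A\|<1/8$. If $s$ has density proportional to $e^{s^*As}$ on the torus $|s_1|=\dots=|s_N|=1$, then $\mathbb Ess^*\preceq4I$.*

*Proof.* Adding $I/8$ to $A$ does not change the law, so assume $0\prec A\prec I/4$. Give $(s,f)$, with $f\in\mathbb C^N$, a joint density proportional to $\exp(-f^*A^{-1}f+2\mathfrak R\,s^*f)$. The marginal of $s$ is the required law, and the $s_i$ are independent given $f$.

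In real coordinates, the negative log-density of $f$ has Hessian at least $8I-4I=4I$. The Brascamp–Lieb inequality [23] then gives $\operatorname{Var}F(f)\le\frac14\mathbb E|\nabla F|^2$.

For $F(f)=\mathbb E[\mathfrak R\,v^*s\mid f]$, we have $|\nabla F|\le2\|v\|$. Also $\operatorname{Var}(\mathfrak R\,v^*s\mid f)\le\|v\|^2$. Hence $\operatorname{Var}(\mathfrak R\,v^*s)\le2\|v\|^2$. The same holds for the imaginary part, and $\mathbb Es=0$ by rotation symmetry. ∎

**Step 1: An enlarged observation.** Under the hypothesis of either Theorem 2(a) or Proposition 1, $bN/k\to0$. By (6), whp the positions satisfy
$$\frac1{1-\rho}\sum_{m\in g}\|\kappa_m\|^2\le\frac12\quad\text{for every group }g.\tag{17}$$
Condition on such positions.

We represent the survey vector of channel $m$ as $Z_m+\sqrt{1-\rho}\,\xi_m$. Here $Z_m\sim\mathcal{CN}(0,\rho K_m)$ is independent of the circular Gaussian pair $(\xi_m,Y_{0m})$, and
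$$\xi_m\sim\mathcal{CN}(0,I),\qquad\mathbb E\,\xi_m\overline{Y_{0m}}=\kappa_m/\sqrt{1-\rho}.$$
This is a valid covariance by (17), and it reproduces the joint law of the survey and the target. The representation moves all dependence on the target into the white component.

Fix a group and let $s_i=e^{\mathrm i\theta_{ig}}$. We reveal $\theta_{0g}$ and, for $m\in g$,
$$\tilde Z_m=s\circ Z_m,\qquad\tilde\xi_m=s\circ\xi_m,\qquad Y_{0m},$$
where $\circ$ is the entrywise product. These variables determine the data of the group.

Let $\mathbb P_0$ be the law obtained by setting every $\kappa_m$ to zero. Under $\mathbb P_0$, the law of the data does not depend on $x_0$. Let $\chi_g^2$ be the chi-square divergence from $\mathbb P_0$ of the revealed variables of group $g$. The groups are independent, so the total divergence is $\prod_g(1+\chi_g^2)-1$. It therefore suffices to prove that $\sum_g\chi_g^2=o_P(1)$.

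**Step 2: An overlap formula.** The law of $\tilde Z=(\tilde Z_m)_{m\in g}$ is the same under both measures. Given $\tilde Z$ and $s$, the pairs $(\tilde\xi_m,Y_{0m})$ are independent circular Gaussian vectors with covariances
$$I+B_{a_m},\qquad B_a=\begin{pmatrix}0&a\\a^*&0\end{pmatrix},\qquad a_m=\frac{s\circ\kappa_m}{\sqrt{1-\rho}}.$$
If $p_a$ is the density of $\mathcal{CN}(0,I+B_a)$ and $\|a\|,\|a'\|<1$, Gaussian integration gives
$$\int\frac{p_ap_{a'}}{p_0}=\frac1{\det(I-B_aB_{a'})}=|1-a^*a'|^{-2}.$$

Let $s,s'$ be independent draws from the posterior of the offsets given $\tilde Z$. Then
$$1+\chi_g^2=\mathbb E\prod_{m\in g}|1-R_m|^{-2},\qquad R_m=\frac1{1-\rho}\sum_i\kappa_{im}^2\,\overline{s_i}\,s_i'.$$
Because $Z$ is circular, the posterior is invariant under a common rotation of all offsets. We may thus multiply all $R_m$ by one independent uniform phase.

Put $H=\sum_{m\in g}|R_m|$, which is at most $1/2$ by (17). The coefficient of $t^d$ in $\prod_m(1-tR_m)^{-1}$ has modulus at most $H^d$. Parseval's identity gives
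$$\chi_g^2\le\mathbb E\sum_{d\ge1}H^{2d}\le2\,\mathbb EH^2.\tag{18}$$

By (6), $H=O_P(bN/k)$, uniformly in $g$, $s$, and $s'$. Hence $\sum_g\chi_g^2=O_P(bMN^2/k^2)$. The distribution of the survey positions has not been used, so this proves Proposition 1.

**Step 3: The posterior phases are weakly correlated.** Now let the survey be uniform and $N\le N_0/\ell^8$. Condition also on the event of Lemma 2, and put $\delta=\ell^2\sqrt{N/k}$. Then $b\delta^2\ell^3\le1/\ell$.

Let $\Theta_m$ be the off-diagonal part of $(\rho K_m)^{-1}$, so that $\|\Theta_m\|\lesssim\delta$. The diagonal part does not affect the posterior. The posterior of $\bar s$ therefore has the form in Lemma 4, with
$$A=-\sum_{m\in g}\operatorname{diag}(\tilde Z_m)^*\,\Theta_m\operatorname{diag}(\tilde Z_m).$$
This matrix is unitarily equivalent to $-\sum_mA_m$, where the matrices $A_m=\operatorname{diag}(Z_m)^*\Theta_m\operatorname{diag}(Z_m)$ are independent.

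We have $\mathbb EA_m=\rho\,\Theta_m\circ(K_m-I)$. Its absolute row sums are $O(\delta^2)$ by the Cauchy–Schwarz inequality. For $p=\lceil\ell\rceil$, the variable $\|A_m\|\lesssim\delta\max_i|Z_{im}|^2$ has $L^p$ norm $O(\delta\ell)$.

For fixed Hermitian $N\times N$ matrices $B_m$, independent signs $\varepsilon_m$, and $p\ge\max(2,\ln N)$, the matrix Rademacher bound [18] gives
$$\Big(\mathbb E\Big\|\sum\varepsilon_mB_m\Big\|^p\Big)^{1/p}\lesssim\sqrt p\,\Big(\sum\|B_m\|^2\Big)^{1/2}.$$
By symmetrization,
$$\big(\mathbb E\|A\|^p\big)^{1/p}\lesssim b\delta^2+\sqrt b\,\delta\,\ell^{3/2}=o(1).$$
For large $k$, Markov's inequality gives $\mathbb P(\|A\|\ge1/8)\le e^{-p}\le1/N$.

Let $\Gamma=\mathbb E[ss^*\mid\tilde Z]$. Since $\|\Gamma\|\le N$ always holds, Lemma 4 yields
$$\mathbb E\|\Gamma\|\le5.\tag{19}$$

**Step 4: Conclusion.** The matrix $\Gamma$ is positive semidefinite with unit diagonal, so $\sum_j|\Gamma_{ij}|^2=(\Gamma^2)_{ii}\le\|\Gamma\|$. Using $2\kappa_{im}^2\kappa_{jm}^2\le\kappa_{im}^4+\kappa_{jm}^4$ and (19), we obtain
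$$(1-\rho)^2\,\mathbb E|R_m|^2=\sum_{i,j}\kappa_{im}^2\kappa_{jm}^2\,\mathbb E|\Gamma_{ij}|^2\le5\sum_i\kappa_{im}^4 .$$
Since $H^2\le b\sum_{m\in g}|R_m|^2$, it follows from (18) and (5) that
$$\sum_g\chi_g^2\lesssim bM\sum_i\min\big(1,(kr_i)^{-2}\big).$$
Over the positions, the right side has expectation $O(bMN\ell/k^2)=O(\ell^{-7})$. This proves the total variation statement in Theorem 2(a).

Under $\mathbb P_0$, the success probability is $O(\omega^2/k^2)$ and the mean squared error is at least $\mathbb E|x_0-\mathbb Ex_0|^2$. Projecting an estimator onto the closed convex hull of $\Omega$ does not increase its error and makes the loss bounded. Both bounds therefore carry over to $\mathbb P$ up to $o(1)$. ∎
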